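# Random bistochastic matrices from independent columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn algorithm turns any ensemble of positive $N\times N$ matrices into a probability measure on the Birkhoff polytope. We ask how close, in total variation, this measure can come to the flat one when the columns of the input are independent but otherwise arbitrary. The flat measure is attainable for $N=2$, and we show that it stays at a positive distance for every $N\ge3$. As $N\to\infty$ the least distance equals $(1+o(1))/(\sqrt{8\pi}\,N^2)$. It is asymptotically attained by independent exponential entries multiplied by $1\pm1/N$ with independent signs. We also determine the least distance, up to $o(N^{-2})$, for every partition of the columns into independent blocks. If the signs form a random matrix of rank one, so that the columns become dependent, the distance drops to $O(N^{-5/2+\epsilon})$ for every $\epsilon>0$.

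## 1 Introduction

A square matrix with non-negative entries is *bistochastic* if all its rows and columns sum to one. Such matrices of order $N$ form the *Birkhoff polytope* $\mathcal B_N$, of dimension $(N-1)^2$. Its center $B^\star$ has all entries equal to $1/N$. We denote the uniform (flat) probability measure on $\mathcal B_N$ by $\lambda$.

For every matrix $M$ with positive entries, exactly one bistochastic matrix $\mathsf S(M)$ can be obtained from $M$ by rescaling rows and columns. It is the limit of alternate normalizations [1]. Thus every ensemble of positive matrices induces a measure on $\mathcal B_N$, which we call its *output*.

Cappellini, Sommers, Bruzda and Życzkowski [2] looked for a flat output among ensembles with independent Dirichlet columns. For $N=2$ they found one, with parameters $1/2$ and $1$. For $N\ge3$ they showed that a common parameter $s^\star=1-N^{-2}+O(N^{-4})$ makes the density flat to second order at $B^\star$, and that no Dirichlet ensemble does so to third order. McCullagh [3] later remarked that the output for $s=1$ should be close to $\lambda$ for large $N$.

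Other work relates each of the two measures to matrices with independent entries. Chatterjee, Diaconis and Sly [4] proved that rescaled submatrices of order up to $\sqrt N/\log N$ of a flat matrix are close to independent exponentials. Further comparisons of this kind appear in [5, 6]. The Sinkhorn scaling factors of random matrices are known to concentrate [7, 8]. These results do not compare the two laws of the entire matrix in total variation.

Here we ask whether the obstacle met in [2] lies in the Dirichlet family or in independence itself. Let $d$ be the total variation distance. Let $\Delta_N$ be the infimum of $d(\nu,\lambda)$ over the outputs $\nu$ of *all* ensembles of positive matrices with independent columns. We prove that
$$
\Delta_N>0\quad\text{for every }N\ge3,\qquad\qquad \Delta_N=\frac{1+o(1)}{\sqrt{8\pi}\,N^2}\quad\text{as }N\to\infty. \tag{1}
$$
The Dirichlet ensemble with parameter $s^\star$ is at a distance of order $1/N$. It can therefore be improved by a factor of order $N$, and no further while the columns stay independent. The constant in (1) comes from a sum over the rectangles of the matrix. Detecting weak dependence by such signed cycle counts is an idea from the theory of random graphs [9, 10].

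Section 2 decides when the flat measure can be reached exactly. In Section 3 we state an expansion of the flat measure and compare it with two families of ensembles. Section 4 proves the asymptotic formula in (1), extended to independent blocks of columns. The expansion is derived in Appendices A–C.

## 2 Can the flat measure be generated exactly?

### 2.1 Ensembles with independent blocks

Let $\mathcal J=\{J_1,\dots,J_K\}$ be a partition of the columns into blocks. An ensemble of positive matrices is *$\mathcal J$-independent* if the $K$ corresponding submatrices are independent. Nothing is assumed about the law within a block. We write $\Delta(\mathcal J)$ for the infimum of $d(\nu,\lambda)$ over the outputs of such ensembles, where
$$d(\nu,\lambda)=\frac12\sup_{|f|\le1}\Big|\int f\,d\nu-\int f\,d\lambda\Big| .$$
The partition into single columns gives $\Delta_N$. Normalizing the columns changes neither the independence nor the output, so one may equally well start from stochastic matrices.

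**Theorem 1.** *Let $N\ge2$. If some block has at least $N-1$ columns, then $\lambda$ is the output of a $\mathcal J$-independent ensemble. Otherwise $\Delta(\mathcal J)>0$, and no such output has a density that is both bounded and bounded away from zero.*

For the first claim, draw $B$ from $\lambda$. If one column lies outside the large block, divide each row by its entry in that column. This column becomes constant, hence independent of the others, and the output is still $\lambda$.

### 2.2 An obstruction at the vertices

A monomial $\prod M_{ij}^{t_{ij}}$ whose exponents have zero row and column sums takes the same value at $M$ and at $\mathsf S(M)$. We use the invariant monomials
$$
\chi=\prod_j\chi_j,\quad\text{where}\quad \chi_j=M_{jj}^{\,N-1}\prod_iM_{ij}^{-(N-1)/N},\qquad\text{and}\qquad \rho_{kl}=\frac{M_{kl}M_{lk}}{M_{kk}M_{ll}} .
$$

**Lemma 1.** *For $N\ge3$ and $k\neq l$ we have $\int\chi\,d\lambda=\infty$ and $\int\chi\rho_{kl}\,d\lambda<\infty$.*

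*Proof.* Let $h(B)$ be the sum of the off-diagonal entries. For $z\le1$ the sets $\{h\le z\}$ are homothetic about the identity matrix, so their measure is proportional to $z^{(N-1)^2}$. On $\{h\le1/2\}$ the function $\chi$ is at least a constant times $h^{-(N-1)^2}$. Hence the first integral diverges.

Let $\mathcal E$ be the set of off-diagonal positions other than $(k,l)$ and $(l,k)$. All exponents of $\chi\rho_{kl}$ outside $\mathcal E$ are positive, so
$$\chi\rho_{kl}\le\prod_{e\in\mathcal E}B_e^{-(N-1)/N}.$$

Consider the trees on $\{1,\dots,N\}$ that contain the edge $\{k,l\}$. The number of other edges touching $k$ or $l$ can be $1$ (a path) or $N-2$ (a star). Mix these two trees so that its mean is $4(N-2)/(N+1)$, and relabel by a uniform permutation preserving $\{k,l\}$. Every edge other than $\{k,l\}$ then appears with probability $2/(N+1)$.

Orient each edge at random, read it as a matrix position, and add all diagonal positions. This gives a random spanning tree $\mathcal T$ of the complete bipartite graph of rows and columns, which contains each $e\in\mathcal E$ with probability $1/(N+1)$. With $q=1-N^{-2}$, the inequality between the geometric and arithmetic means yields
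$$
\prod_{e\in\mathcal E}B_e^{-(N-1)/N}\le \mathbb E_{\mathcal T}\prod_{e\in\mathcal E\setminus\mathcal T}B_e^{-q}.
$$
The entries outside a spanning tree are affine coordinates on $\mathcal B_N$ with values in $[0,1]$. Since $q<1$, the right side is integrable. ∎

*Proof of Theorem 1.* Suppose that all blocks have at most $N-2$ columns, and that $M$ is $\mathcal J$-independent with an output $\nu$ of bounded density. Given a block $J$, choose distinct $k,l\notin J$. By Lemma 1, $\chi\rho_{kl}(M)$ has finite mean. It is the product of $\prod_{j\in J}\chi_j$ and a positive function of the other blocks, so $\prod_{j\in J}\chi_j$ has finite mean. Multiplying over the blocks gives $\int\chi\,d\nu<\infty$. By Lemma 1, the density of $\nu$ is not bounded away from zero. In particular $\nu\ne\lambda$.

It remains to exclude a sequence of ensembles $M^{(n)}$ whose outputs tend to $\lambda$. Let $\ell_j^{(n)}$ be the vector of logarithms of column $j$, with its average subtracted. The differences $\ell^{(n)}_j-\ell^{(n)}_k$ are functions of $\mathsf S(M^{(n)})$, hence tight.

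Take $j,k$ in different blocks and $\epsilon\le1/4$. By independence and Fubini's theorem, $\ell_j^{(n)}$ lies with probability at least $1-\epsilon$ in a deterministic ball whose radius does not depend on $n$. For fixed $n$ any two of these balls meet. So there are deterministic vectors $v_n$ such that $\ell_j^{(n)}-v_n$ is tight, and the same then holds for all columns.

Subtracting $v_n$ is a deterministic rescaling of the rows. Since $\mathsf S$ is continuous, a weak limit point gives a $\mathcal J$-independent ensemble with output $\lambda$. This is a contradiction. ∎

## 3 Probability measures close to the flat one

### 3.1 Expansion of the flat measure

From now on $X$ has independent exponential entries of mean one, $Z_{ij}=X_{ij}-1$, and $B=\mathsf S(X)$. The law of $B$ is $\mu$, and $\langle\cdot\rangle$ denotes conditional expectation given $B$.

We use a moment version of the notation of [11]. We write $V\prec N^\alpha$, or $V=O_\prec(N^\alpha)$, if for all $p<\infty$ and $\epsilon>0$ one has $\|V\|_{L^p}\le N^{\alpha+\epsilon}$ for large $N$. Such bounds can be multiplied, and they survive conditional expectation. When uniform, they also survive maxima over polynomially many indices.

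We shall often use hypercontractivity [12]. For a multilinear polynomial of bounded degree in independent centered variables with bounded standardized moments, the $L^p$ norm is at most $C_p$ times the $L^2$ norm.

Let $L_k$ be the Laguerre polynomials, which are orthonormal for the exponential law. In particular $L_2(x)=1-2x+x^2/2$. Define
$$
U=\frac1{N^2}\sum_{i,j}L_2(X_{ij}),\qquad R=\frac1{N^4}\sum_{i<k}\ \sum_{j<l}Z_{ij}Z_{il}Z_{kj}Z_{kl}. \tag{2}
$$
Then $U\prec N^{-1}$ and $R\prec N^{-2}$.

**Proposition 1.** *For every $\epsilon>0$, uniformly over measurable $f:\mathcal B_N\to[-1,1]$,*
$$
\int f\,d\lambda=\mathbb E\Big[f(B)\Big(1+U+\tfrac12\big(U^2-N^{-2}\big)+R\Big)\Big]+O(N^{-5/2+\epsilon}). \tag{3}
$$
*Moreover $U-\langle U\rangle\prec N^{-3/2}$.*

The proof occupies the appendices. As a guide, $d\lambda/d\mu$ is roughly proportional to $\det(I-AA^{\mathsf T})^{-1/2}$, where $A=B-B^\star$. The same determinant occurs in McCullagh's approximation of the permanent [3]. The first two terms of its logarithm produce $U$ and $R$.

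### 3.2 Measure induced by Dirichlet columns

Let $\mu_s$ be the output of independent Dirichlet columns with common parameter $s$.

**Proposition 2.** *If $s=1+h/N^2$ with $h$ bounded, then*
$$
d(\mu_s,\lambda)=\frac{\sqrt{1+h+(\pi^2/6-1)h^2}+o(1)}{\sqrt{2\pi}\,N}.
$$

*Proof.* We may use independent gamma entries of shape $s$. Their density relative to the law of $X$ is
$$\prod_{i,j}\frac{X_{ij}^{s-1}}{\Gamma(s)}=1+\frac h{N^2}\sum_{i,j}(\log X_{ij}+\gamma)+O_{L^2}(N^{-2}),$$
where $\gamma$ is Euler's constant. By Appendix A, the centered variable $m=N^{-2}\sum Z_{ij}$ is independent of $B$. With $W=N^{-2}\sum(\log X_{ij}+\gamma-Z_{ij})$, equation (3) therefore gives
$$d(\mu_s,\lambda)=\tfrac12\,\mathbb E\,|\langle U-hW\rangle|+O(N^{-2}).$$

In the coordinates of Appendix A, $W$ is a function of $B$ plus
$$\log t-m+N^{-1}\sum_i\log x_i+N^{-1}\sum_j\log y_j .$$
Lemma A gives $\log t-m\prec N^{-2}$. It also gives $\sum\log x_i=-\frac12|r|^2+O_\prec(N^{-1/2})=-\frac12+O_\prec(N^{-1/2})$, and likewise for $y$. Hence $W-\langle W\rangle\prec N^{-3/2}$, and the conditional expectation may be dropped.

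The central limit theorem finishes the proof. For a single exponential variable $x$, the functions $L_2(x)$ and $\log x-x$ have variances $1$ and $\pi^2/6-1$, and covariance $-1/2$. ∎

The limit of $N\,d(\mu_s,\lambda)$ is about $0.399$ for $s=1$ and $0.320$ for $s=s^\star$. Its minimum in this range, about $0.312$, occurs at $h=-3/(\pi^2-6)$.

### 3.3 Measure induced by random signs

Changing $s$ cannot cancel the term $U$ in (3). A small random change of the means does cancel it.

> **Algorithm 1 (exponential entries with random signs)**
>
> 1) Draw independent exponential numbers $X_{ij}$ of mean one.
> 2) Draw independent fair signs: $\tau_j$ for each column $j$, and $\sigma_{ia}$ for each row $i$ and block $J_a$.
> 3) For $j\in J_a$, multiply $X_{ij}$ by $1+\sigma_{ia}\tau_j/N$.
> 4) Return the Sinkhorn limit of the resulting matrix.

This ensemble is $\mathcal J$-independent, and we call its output $\nu_{\mathcal J}$. If the blocks are single columns, the entries are independent and identically distributed. If there is only one block, the signs form a matrix of rank one.

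Let $R_{\mathcal J}$ be the part of the sum $R$ in which $j$ and $l$ lie in different blocks.

**Proposition 3.** *For every $\epsilon>0$, uniformly in $\mathcal J$ and in $|f|\le1$,*
$$
\int f\,d\lambda-\int f\,d\nu_{\mathcal J}=\mathbb E\,[f(B)R_{\mathcal J}]+O(N^{-5/2+\epsilon}). \tag{4}
$$
*In particular, signs of rank one give an output within $O(N^{-5/2+\epsilon})$ of $\lambda$.*

*Proof.* For $|z|<1$, the exponential law of mean $1-z$ has density $\sum_kz^kL_k$ relative to that of mean one. Averaging over the signs, the matrix in step 3 has relative density
$$
F=\sum_nN^{-|n|}\prod_{i,j}L_{n_{ij}}(X_{ij}),\qquad |n|=\sum n_{ij}.
$$
Here $n$ runs over the non-negative integer matrices with even column sums and with even row sums within each block.

For $z=1/(2N)$ and independent fair signs $\sigma_i,\tau_j$, the sum of $z^{|n|}$ over these matrices is at most
$$
\mathbb E\prod_{i,j}\frac1{1-z\sigma_i\tau_j}\le\frac{\mathbb E\exp\big(z\sum_i\sigma_i\sum_j\tau_j\big)}{(1-z^2)^{N^2}}\le\frac{(1-z^2N^2)^{-1/2}}{(1-z^2)^{N^2}}=O(1).
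$$
The second inequality compares the signs with standard Gaussians. Since $N^{-2|n|}=(2/N)^{|n|}z^{|n|}$, orthonormality shows that the terms with $|n|\ge6$ have total $L^2$ norm $O(N^{-3})$.

The terms with $|n|=2$ sum to $U$. For $|n|=4$ there are three types:

- A single entry $4$ contributes $O_{L^2}(N^{-3})$.
- Two entries $2$ contribute $\frac12(U^2-N^{-2})+O_{L^2}(N^{-3})$.
- A rectangle of ones inside a block contributes $R-R_{\mathcal J}$.

Comparison with (3) gives (4). ∎

The same expansion shows that $d(\nu_{\mathcal J},\mu)=O(1/N)$.

## 4 In search of the optimal ensemble

Let $\kappa=\sum_a(|J_a|/N)^2$. For single columns $\kappa=1/N$, so the next theorem completes the proof of (1).

**Theorem 2.** *As $N\to\infty$, uniformly over all partitions $\mathcal J$ of the columns,*
$$
\Delta(\mathcal J)=\frac{\sqrt{1-\kappa}+o(1)}{\sqrt{8\pi}\,N^2}.
$$
*The same formula holds for $d(\nu_{\mathcal J},\lambda)$.*

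It suffices to consider sequences of partitions along which $\kappa$ has a limit $\kappa_0$.

### 4.1 The upper bound

Put $T=2N^2R_{\mathcal J}$. Counting rectangles gives $\mathbb ET^2=(1-1/N)(1-\kappa)$.

**Lemma 2.** *Let $\kappa_0<1$, and let $T'$ be obtained from $T$ by independently resampling all blocks of $X$ except one. Then $(T,T')$ converges in law to two independent centered Gaussians of variance $1-\kappa_0$.*

*Proof.* We use Hall's theorem [13]. Let $\zeta_1,\dots,\zeta_N$ be independent and identically distributed, and let $H$ be a symmetric kernel with $\mathbb E[H(\zeta_1,\zeta_2)\mid\zeta_1]=0$. Both may depend on $N$. Set $H_2(\zeta,\zeta')=\mathbb E\,H(\zeta_1,\zeta)H(\zeta_1,\zeta')$. Then $\sum_{i<k}H(\zeta_i,\zeta_k)$ is asymptotically normal provided that
$$\mathbb EH_2^2+N^{-1}\mathbb EH^4=o\big((\mathbb EH^2)^2\big).$$

Take for $\zeta_i$ row $i$ of $Z$ together with its resampled entries. A fixed nonzero linear combination of $N^2T$ and $N^2T'$ has the required form, with
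$$H(\zeta,\zeta')=\sum_{j<l}w_{jl}\,\zeta_j\zeta_l\zeta'_j\zeta'_l$$
and bounded weights. Here $\mathbb EH^2=\sum w_{jl}^2$ is of order $N^2$, and $\mathbb EH_2^2=\sum w_{jl}^4=O(N^2)$. Hypercontractivity gives $\mathbb EH^4=O(N^4)$, so the theorem applies. Finally, $T$ and $T'$ share no monomial and are therefore uncorrelated. ∎

Thus $\mathbb E|T|\to\sqrt{2(1-\kappa_0)/\pi}$. For $\kappa_0=1$ this follows from the variance alone. By (4),
$$
\Delta(\mathcal J)\le d(\nu_{\mathcal J},\lambda)\le\frac{\mathbb E|T|+o(1)}{4N^2}=\frac{\sqrt{1-\kappa}+o(1)}{\sqrt{8\pi}\,N^2}. \tag{5}
$$

### 4.2 The lower bound

Merging blocks can only decrease $\Delta(\mathcal J)$. Given a small $\delta>0$, merge the blocks smaller than $\delta N$ into groups of size between $\delta N$ and $2\delta N$, and attach the remainder to any block. This raises $\kappa$ by at most $5\delta$. Since $\delta$ is arbitrary, we may assume that all blocks have at least $\delta N$ columns, so that $K$ is bounded. We may also assume that $\kappa_0<1$.

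Let $\ell_{ij}=\log X_{ij}+\gamma$, a centered variable. For the block $J_a$ define
$$
Y_a=\big(\ell_{ij}-\ell_{i\bullet}-\ell_{\bullet j}+\ell_{\bullet\bullet}\big)_{i\le N,\ j\in J_a},
$$
where a dot denotes an average within the block. This matrix is unchanged by scaling, so it is a function of the Sinkhorn limit. It also depends only on block $a$ of the input. Hence **$Y_1,\dots,Y_K$ are independent under the output of every $\mathcal J$-independent ensemble.** We show next that they almost determine $T$.

**Lemma 3.** *The variable $\widetilde T=\mathbb E[T\mid Y_1,\dots,Y_K]$ satisfies $\mathbb E(T-\widetilde T)^2\to0$.*

*Proof.* Let $g^a$ be the vector with components $g^a_{ik}=\sum_{j\in J_a}Z_{ij}Z_{kj}$ for $i<k$, and let $\tilde g^a=\mathbb E[g^a\mid Y_a]$. Then
$$T=2N^{-2}\sum_{a<b}g^a\cdot g^b,\qquad \widetilde T=2N^{-2}\sum_{a<b}\tilde g^a\cdot\tilde g^b .$$
The vectors $g^a$ and $\tilde g^a$ are centered, with covariance at most $N$ times the identity. Independence of the blocks and symmetry of the rows give
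$$
\mathbb E(T-\widetilde T)^2\le C_KN^{-1}\max_a\mathbb E\,(g^a_{12}-\tilde g^a_{12})^2 .
$$
It therefore suffices to find a function of $Y_a$ equal to $g^a_{12}+O_\prec(1)$.

Put $Z'_{ij}=X_{ij}e^{-\ell_{\bullet j}}-1$. The columns of $Z'$ are independent, and $Z'_{ij}-Z_{ij}\prec N^{-1/2}$. The formula $\mathbb EX_{ij}^z=\Gamma(1+z)$ shows that $\mathbb EZ'_{ij}$ and $\mathbb EZ'_{1j}Z'_{2j}$ are $O(1/N)$. Summing over $j\in J_a$, we obtain
$$
\sum_jZ'_{1j}Z'_{2j}-\frac1{|J_a|}\sum_jZ'_{1j}\sum_jZ'_{2j}=g^a_{12}+O_\prec(1). \tag{6}
$$
The left side is $|J_a|$ times the empirical covariance of two rows. The matrix with entries $\exp((Y_a)_{ij}-\gamma)$ differs from $1+Z'_{ij}$ only by the row factors $e^{\ell_{\bullet\bullet}-\ell_{i\bullet}}=1+O_\prec(N^{-1/2})$. Since $g^a_{12}\prec N^{1/2}$, equation (6) also holds with this matrix in place of $Z'$. ∎

*Proof of Theorem 2.* We construct one test function that works against every ensemble. Let $f_0=\operatorname{sgn}\widetilde T$. Let $f_a(Y_a)$ be its integral over the variables $Y_b$, $b\ne a$, with their laws under $\mu$. By Lemmas 2 and 3,
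$$\mathbb Ef_a^2=\mathbb E\,[\operatorname{sgn}\widetilde T\operatorname{sgn}\widetilde T']\to0,$$
where the prime denotes resampling outside block $a$. Choose $\epsilon_N\to0$ with $\mathbb P(|f_a|>\epsilon_N)\le\epsilon_N$ for all $a$, and set
$$f=f_0\prod_a\mathbb 1\{|f_a|\le\epsilon_N\}.$$
Then $\mathbb E[fT]=\mathbb E|T|+o(1)$. Moreover, for *every* value of $Y_a$, the integral of $f$ over the other variables is at most $K\epsilon_N$ in absolute value.

Now let $\nu$ be the output of any $\mathcal J$-independent ensemble. We may assume that $d(\nu,\lambda)\le N^{-2}$. Denote by $\nu^a,\nu_{\mathcal J}^a,\mu^a$ the laws of $Y_a$ under the three outputs. By (5), $d(\nu^a,\nu^a_{\mathcal J})=O(N^{-2})$, and both laws are within $O(1/N)$ of $\mu^a$. A telescoping sum gives, in total variation norm,
$$
\bigotimes_a\nu^a-\bigotimes_a\nu^a_{\mathcal J}=\sum_a\Big[(\nu^a-\nu^a_{\mathcal J})\otimes\bigotimes_{b\ne a}\mu^b\Big]+O(N^{-3}).
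$$
The integral of $f$ against each term of the sum is $O(\epsilon_NN^{-2})$. Hence $\int f\,d\nu=\int f\,d\nu_{\mathcal J}+o(N^{-2})$, uniformly in $\nu$. By (4),
$$
2\,d(\nu,\lambda)\ge\int f\,d\lambda-\int f\,d\nu=\frac{\mathbb E|T|+o(1)}{2N^2},
$$
which matches (5). ∎

## 5 Concluding Remarks

Independence obstructs the flat measure in two ways. For fixed $N\ge3$ it is incompatible with the behavior of $\lambda$ near the boundary of the polytope. For large $N$ it misses a correlation among the four corners of a rectangle. The resulting distances are collected below.

| Input of the Sinkhorn algorithm | Distance to $\lambda$ as $N\to\infty$ |
|---|---|
| Dirichlet columns, $s=s^\star$ | $\sim0.320\ldots/N$ |
| Exponential entries, independent signs | $\sim1/(\sqrt{8\pi}N^2)$ |
| Infimum over independent columns | $\sim1/(\sqrt{8\pi}N^2)$ |
| Infimum over independent left and right halves | $\sim1/(4\sqrt{\pi}N^2)$ |
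| Exponential entries, signs of rank one | $O(N^{-5/2+\epsilon})$ |

Arbitrary dependence within columns gains nothing at leading order, and arbitrary dependence within each half gains only a factor $\sqrt2$. By contrast, $2N$ signs shared across the matrix improve the exponent. We have not determined the true order in the last row, nor the value of $\Delta_N$ for any fixed $N\ge3$.

## Appendix A

This appendix describes the scaling factors of $X$. Their concentration is known in greater generality [7, 8], but we need moment bounds and finer relations.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\circ$ for the entrywise product, and $\mathbf 1$ for the vector of ones. Let $P=I-B^\star$ and $A=B-B^\star=PBP$. There is a unique representation
$$X_{ij}=N\,t\,x_iB_{ij}\,y_j$$
with $t>0$ and with positive vectors $x,y$ of average one. Put $\xi=x-\mathbf 1$ and $\eta=y-\mathbf 1$.

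In the coordinates $X_{ij}=\alpha_iB_{ij}\beta_j$ with $\alpha_N=1$, the Jacobian is $\prod_i(\alpha_i\beta_i)^{N-1}$ times a principal minor of order $N-1$ of $I-BB^{\mathsf T}$ [2, Section 3]. This minor equals $\det(I-AA^{\mathsf T})/N$. So the joint density of $(B,t,x,y)$ is proportional to
$$
\det(I-AA^{\mathsf T})\;t^{N^2-1}\prod_i(x_iy_i)^{N-1}\exp\big(-N^2t-Nt\,\xi^{\mathsf T}A\eta\big). \tag{A1}
$$

Let $r=Z\mathbf 1/N$, $c=Z^{\mathsf T}\mathbf 1/N$ and $m=N^{-2}\sum Z_{ij}$. With $\phi=A\eta$ and $\theta=A^{\mathsf T}\xi$ we have
$$
tx_i(1+\phi_i)=1+r_i,\qquad ty_j(1+\theta_j)=1+c_j,\qquad t\,(1+\xi^{\mathsf T}\phi/N)=1+m. \tag{A2}
$$
By (A1), given $(B,y)$ the variables $tx_i$ are independent gamma variables of shape $N$ and rates $N(1+\phi_i)$. Hence **$r$ is independent of $(B,y)$**. Similarly, $c$ is independent of $(B,x)$, and $m$ is independent of $(B,x,y)$.

The components of $r$ are independent and centered, with variance $1/N$ and third moment $2/N^2$. The same holds for $c$. By transposition, each statement below has a twin with $(x,r,\phi,A)$ and $(y,c,\theta,A^{\mathsf T})$ exchanged.

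**Lemma A.** *Uniformly in $i$ and $j$:*

(a) $t^{\pm1},\ x_i^{\pm1},\ y_j^{\pm1},\ (1+\phi_i)^{-1},\ (1-\|A\|)^{-1}\prec1$;

(b) $\|A\|\prec N^{-1/2}$, $\ \phi_i\prec N^{-1}$, $\ \eta_j-c_j\prec N^{-1}$, $\ t-1-m\prec N^{-2}$;

(c) $|\eta-Pc+\theta|\prec N^{-1}$, $\ \phi_i-(Ac)_i\prec N^{-3/2}$, $\ NB_{ij}-X_{ij}\prec N^{-1/2}$.

*Proof.* (a) Let $\delta$ be the largest number such that every row and every column of $X$ has at least $3N/4$ entries $\ge\delta$. Since $\mathbb P(\delta<z)\le2N\,2^Nz^{N/4}$, we have $1/\delta\prec1$. The largest entry satisfies $X_{\max}\prec1$.

Write $NB_{ij}=p_iX_{ij}q_j$, with $p_i=1/(tx_i)$ and $q_j=1/y_j$. Let $p_*$ and $q_*$ be the $\lceil2N/3\rceil$-th smallest components of $p$ and $q$. Each row has at least $N/12$ positions with $X_{ij}\ge\delta$ and $q_j\ge q_*$. Thus $p_{\max}q_*\le12/\delta$, and likewise $q_{\max}p_*\le12/\delta$.

The positions with $p_i\le p_*$ and $q_j\le q_*$ carry mass at least $N/3$ in $B$, so $p_*q_*X_{\max}\ge1/3$. Consequently $p_{\max}q_{\max}\prec1$. The line sums also give $p_iX_{\max}q_{\max}\ge1$ and $q_jX_{\max}p_{\max}\ge1$. Hence $(tx_iy_j)^{\pm1}\prec1$. Averaging over the indices gives the bounds on $t$, $x$, $y$ and on $1+\phi_i=(By)_i$.

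Any two rows share at least $N/2$ columns in which both entries of $X$ are at least $\delta$. Therefore
$$1-\|A\|^2\ge N\min_{i,k}(BB^{\mathsf T})_{ik}\ge\tfrac12\delta^2\min_{i,j}(p_iq_j)^2,$$
which completes (a).

(b) We use the standard bound $\|Z\|\prec N^{1/2}$, which follows for instance from the matrix Bernstein inequality [14]. From $tx=Xq/N$ we get $t\xi=PZq/N$. So $|\xi|\prec1$, and by symmetry $|\eta|\prec1$. By (a), also $|Pp|,|Pq|\prec1$. The identity
$$NA=P\operatorname{diag}(p)\,Z\operatorname{diag}(q)P+(Pp)(Pq)^{\mathsf T}$$
now gives $\|A\|\prec N^{-1/2}$. Thus $|\phi|,|\theta|\prec N^{-1/2}$, and (A2) yields $t-1\prec N^{-1}$. It also yields
$$
\eta-c=-(t-1)\,y-t\,y\circ\theta, \tag{A3}
$$
so $|\eta-c|\prec N^{-1/2}$.

Since $c$ is independent of $A$, we have $(Ac)_i\prec N^{-1}$. Hence $\phi_i=(Ac)_i+(A(\eta-c))_i\prec N^{-1}$. The twin bound on $\theta_j$ and (A3) give $\eta_j-c_j\prec N^{-1}$. Finally, $r$ is independent of $\phi$, so $\xi^{\mathsf T}\phi=r^{\mathsf T}\phi+(\xi-r)^{\mathsf T}\phi\prec N^{-1}$. Then (A2) gives $t-1-m\prec N^{-2}$.

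(c) By (b), $\xi_i,\eta_j\prec N^{-1/2}$, which proves the last claim. The right side of (A3) equals $-(t-1)\mathbf 1-\theta$ plus a vector of length $\prec N^{-1}$. Applying $P$ proves the first claim. Applying $A$ and using $|\xi-r|\prec N^{-1/2}$ gives $|\phi-Ac+AA^{\mathsf T}r|\prec N^{-3/2}$. By independence $(AA^{\mathsf T}r)_i\prec N^{-3/2}$, and the second claim follows. ∎

Replacing $NB$ by $X$ with the help of (c), we also find
$$
\|B\|_F^2-2,\qquad N(A^{\mathsf T}A)_{jj}-1,\qquad N\sum_{i,j}B_{ij}^2A_{ij}-4\qquad\text{are all }\prec N^{-1/2}. \tag{A4}
$$
Note that $\|A\|_F^2=\|B\|_F^2-1$.

## Appendix B

Here we compute moments of the scaling factors given $B$. The symbol "const" denotes a deterministic number that may depend on $N$.

**Lemma B.** *We have*
$$
\big\|N\langle t\,\xi\eta^{\mathsf T}\rangle+A+AA^{\mathsf T}A\big\|_F\prec N^{-3/2}, \tag{B1}
$$
$$
\langle U\rangle=\Big(\frac12+\frac1N\Big)\|B\|_F^2+\mathrm{const}+O_\prec(N^{-5/2}). \tag{B2}
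$$

*Proof.* For a random vector $v$ define the seminorm $[v]=\|\langle vv^{\mathsf T}\rangle\|^{1/2}$, which is at most $\langle|v|^2\rangle^{1/2}$. By Cauchy–Schwarz,
$$
\|\langle v'v^{\mathsf T}\rangle\|\le[v'][v],\qquad\|\langle v'v^{\mathsf T}\rangle\|_F\le\langle|v'|^2\rangle^{1/2}[v]. \tag{B3}
$$
Since $[r]=[c]=N^{-1/2}$, Lemma A gives $[\xi],[\eta]\prec N^{-1/2}$. It then gives $[\theta],[\phi]\prec N^{-1}$ and $[\eta-Pc],[\xi-Pr]\prec N^{-1}$. Hence $\|N\langle\xi\xi^{\mathsf T}\rangle-P\|\prec N^{-1/2}$. With (A4) this yields
$$
\|N\langle\theta\theta^{\mathsf T}\rangle-A^{\mathsf T}A\|\prec N^{-3/2},\qquad\langle\theta_j^2\rangle=N^{-2}+O_\prec(N^{-5/2}). \tag{B4}
$$

*Mean and covariance of $\eta$.* Let $w_j=1/(1+\theta_j)$. By (A2), $ty_j=w_j(1+c_j)$, and $c$ is independent of $(B,w)$. Therefore
$$
\langle t\eta\rangle=P\langle w\rangle,\qquad\langle t^2\eta\eta^{\mathsf T}\rangle=\langle Pww^{\mathsf T}P\rangle+N^{-1}P\operatorname{diag}\langle w_j^2\rangle P .
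$$
Up to $O_\prec(N^{-2})$ we have $t=1+m$ and $t^2=1+2m$, where $m$ is centered and independent of $(B,\eta)$. Deleting $t$ from the two left sides thus changes their norms by errors of size $O_\prec(N^{-2})$ and, by (B3), $O_\prec(N^{-5/2})$ respectively.

Now $w_j=1-\theta_j+\theta_j^2+O_\prec(N^{-3})$, and $P$ annihilates constant vectors. By (B4), $|\langle\eta\rangle+A^{\mathsf T}\langle\xi\rangle|\prec N^{-2}$. Together with its twin and Lemma A(a), this gives
$$
|\langle\xi\rangle|,\ |\langle\eta\rangle|\prec N^{-2}. \tag{B5}
$$
In particular $\langle w_j^2\rangle=1+O_\prec(N^{-2})$. Since $|Pw+\theta|\prec N^{-3/2}$, equations (B3) and (B4) give
$$
\|N\langle\eta\eta^{\mathsf T}\rangle-P-A^{\mathsf T}A\|\prec N^{-3/2}. \tag{B6}
$$

*Proof of (B1).* Averaging over $r$ in (A2), we obtain
$$\langle t\,\xi\eta^{\mathsf T}\rangle=-A\langle\eta\eta^{\mathsf T}\rangle+P\langle\psi\eta^{\mathsf T}\rangle,\qquad\psi_i=\frac{\phi_i^2}{1+\phi_i}.$$
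Lemma A gives $|\psi|\prec N^{-3/2}$ and $|\psi-Ac\circ Ac|\prec N^{-2}$. By (B3), up to an error of Frobenius norm $\prec N^{-5/2}$, the matrix $\langle\psi\eta^{\mathsf T}\rangle$ equals
$$\langle(Ac\circ Ac)\,c^{\mathsf T}\rangle P=2N^{-2}(A\circ A)P .$$
The latter has Frobenius norm $\prec N^{-3}$. Now (B1) follows from (B6) and $\|A\|_F\prec1$.

*Proof of (B2).* The linear part of $U$ has constant conditional mean, because $m$ is independent of $B$. For the quadratic part, averaging over $r$ gives
$$N^{-2}\langle X_{ij}^2\rangle=(1+N^{-1})\,B_{ij}^2\,\big\langle y_j^2(1+\phi_i)^{-2}\big\rangle .$$
Write $\simeq$ for equality up to $O_\prec(N^{-5/2})$. Then
$$
y_j^2(1+\phi_i)^{-2}\simeq1+2\eta_j+\eta_j^2-2\phi_i-4\eta_j\phi_i-2\eta_j^2\phi_i+3\phi_i^2 .
$$
From (A4), (B4)–(B6) and Lemma A,
$$
\langle\eta_j^2\rangle\simeq\frac1N,\quad\langle\phi_i\rangle\simeq0,\quad\langle\eta_j\phi_i\rangle\simeq\frac{A_{ij}}N,\quad\langle\phi_i^2\rangle\simeq\frac1{N^2},\quad\langle\eta_j^2\phi_i\rangle\simeq\langle c_j^2(Ac)_i\rangle=\frac{2A_{ij}}{N^2}\simeq0 .
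$$
Also $\sum B_{ij}^2\langle\eta_j\rangle\simeq0$, by (B5) and Cauchy–Schwarz. Hence
$$
\frac{\langle\|X\|_F^2\rangle}{N^2}\simeq\Big(1+\frac1N\Big)\Big[\Big(1+\frac1N+\frac3{N^2}\Big)\|B\|_F^2-\frac4N\sum_{i,j}B_{ij}^2A_{ij}\Big].
$$
By (A4), this is $\simeq(1+2/N)\|B\|_F^2+\mathrm{const}$. ∎

## Appendix C

This appendix proves Proposition 1. We compare gradients rather than values, which avoids computing the constants.

**Lemma C.** *Let $\Phi$ be smooth in the interior of $\mathcal B_N$, with $d\Phi=\sum G_{ij}\,dB_{ij}$. Let $\Psi$ be a smooth function of $X$, and put $\Gamma_{ij}=X_{ij}\,\partial\Psi/\partial X_{ij}$. Suppose that*
$$\|B\circ G-\Gamma\|_F\prec N^{-\omega}\qquad\text{and}\qquad|\Gamma\mathbf 1|+|\Gamma^{\mathsf T}\mathbf 1|\prec N^{1/2-\omega}.$$
*Then $\Phi(B)=\Psi(X)+\mathrm{const}+O_\prec(N^{-\omega})$.*

*Proof.* The variables $\log X_{ij}$ are independent, with a fixed log-concave density. Such a density satisfies a Poincaré inequality [15], and the product measure satisfies it with the same constant. For $p\ge2$ this implies
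$$\|g-\mathbb Eg\|_{L^p}\le C_p\,\big\||\nabla g|\big\|_{L^p},$$
with $C_p$ independent of $N$ (see [16]). It therefore suffices to bound the gradient of $\Phi(B)-\Psi(X)$ in these variables.

Let $\Pi$ be the orthogonal projection onto the matrices $(\alpha_i+\beta_j)$ for the scalar product $\sum B_{ij}G_{ij}H_{ij}$. A variation $H$ of $\log X$ changes $\log B$ by $H-\Pi H$, because the line sums of $B$ stay fixed. So the gradient of $\Phi(B)$ is $B\circ(G-\Pi G)$.

Write $\Pi G=(\alpha_i+\beta_j)$ with $\sum\alpha_i=\sum\beta_j$. Then
$$
(1-\|A\|)(|\alpha|^2+|\beta|^2)\le\sum_{i,j}B_{ij}(\alpha_i+\beta_j)^2=\alpha^{\mathsf T}(B\circ G)\mathbf 1+\beta^{\mathsf T}(B\circ G)^{\mathsf T}\mathbf 1 .
$$
The hypotheses and Lemma A give $|\alpha|+|\beta|\prec N^{1/2-\omega}$. Since $B_{ij}\prec N^{-1}$, we conclude that $\|B\circ\Pi G\|_F\prec N^{-\omega}$. ∎

**Step 1: $U$ is almost a function of $B$.** Take $\Phi=\frac12\|B\|_F^2$, $G_{ij}=B_{ij}-2/N$ and $\Psi=U$. The entries $\Gamma_{ij}=N^{-2}X_{ij}(X_{ij}-2)$ are independent and centered. By Lemma A(c), Lemma C applies with $\omega=3/2$. Writing $u=\langle U\rangle$, we obtain $U-u\prec N^{-3/2}$.

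**Step 2: the logarithm of the density.** By (A1),
$$
\frac{d\lambda}{d\mu}=\frac{C_N}{\det(I-AA^{\mathsf T})\,Q(B)},\qquad Q(B)=\mathbb E_0\exp(-Nt\,\xi^{\mathsf T}A\eta), \tag{C1}
$$
where $C_N$ is a constant and $\mathbb E_0$ refers to the law of $(t,x,y)$ given $B=B^\star$. Under this law the three variables are independent and $\xi$ is centered. Thus $\log Q$ is convex, vanishes at $B^\star$, and is non-negative by Jensen's inequality. Its gradient is $-N\langle t\,\xi\eta^{\mathsf T}\rangle$.

The gradient of $-\log\det(I-AA^{\mathsf T})$ is $2(I-AA^{\mathsf T})^{-1}A$. Up to an error of Frobenius norm $\prec N^{-2}$, this equals $2A+2AA^{\mathsf T}A$. By (B1), the function
$$\Phi=\log\frac{d\lambda}{d\mu}-\Big(\frac12+\frac1N\Big)\|B\|_F^2$$
therefore has a gradient $G$ with $\|G-AA^{\mathsf T}A+2A/N\|_F\prec N^{-3/2}$.

Take $\Psi=R$. Then $\Gamma=N^{-4}X\circ D$, where
$$
D_{ij}=\sum_{k\ne i,\ l\ne j}Z_{il}Z_{kl}Z_{kj}=(ZZ^{\mathsf T}Z)_{ij}-2NZ_{ij}+O_\prec(N^{1/2}).
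$$
The norms $\|NA-Z\|_F$, $\|NA\|$ and $\|Z\|$ are all $\prec N^{1/2}$. Hence $\|N^3G-D\|_F\prec N^{3/2}$. Since $D_{ij}\prec N$, it follows that $\|B\circ G-\Gamma\|_F\prec N^{-5/2}$.

Each line sum of $X\circ D$ is a multilinear polynomial in $Z$ with $O(N^3)$ bounded coefficients, so it is $\prec N^{3/2}$. Lemma C thus applies with $\omega=5/2$. Combining it with (B2), we find a constant $\Lambda_0$ such that
$$
V:=\log\frac{d\lambda}{d\mu}(B)-\Lambda_0=u+R+O_\prec(N^{-5/2}). \tag{C2}
$$

**Step 3: the exceptional set.** Let $\mathcal G=\{|V|\le1\}\subset\mathcal B_N$. Since $V\prec N^{-1}$, the probability $\mu(\mathcal G^c)$ decays faster than any power of $N$. We claim that
$$\lambda(\mathcal G^c)=O(N^{-3}). \tag{C3}$$

By convexity, (B1) and (A4),
$$\log Q(B)\le\operatorname{tr}(A^{\mathsf T}\nabla\log Q)=1+O_\prec(N^{-1/2}).$$
So for large $N$ we have $Q\le e^2$ with $\mu$-probability at least $1/2$. Integrating (C1) against $\mu$ gives $C_N\le2e^2$. Since $Q\ge1$, everywhere in the interior
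$$d\lambda/d\mu\le2e^2/\det(I-AA^{\mathsf T}).$$

We now bound this determinant under $\lambda$. The copy of $\mathcal B_N$ shrunk about $B^\star$ by the factor $1-N^{-5}$ has measure at least $1-N^{-3}$. On it, $\|A\|\le1-N^{-5}$.

Under $\lambda$ each entry $B_{ij}$ is non-negative and log-concave with mean $1/N$. Its second moment is therefore at most $2/N^2$, so $\int\|A\|_F^2\,d\lambda\le1$. The covariance of $A$ is scalar, because row and column permutations act irreducibly on the matrices with zero line sums.

Paouris' theorem [17] states that a centered log-concave vector $v\in\mathbb R^n$ with scalar covariance satisfies $\mathbb P\big(|v|^2>C\,\mathbb E|v|^2\big)\le e^{-\sqrt n}$, with an absolute constant $C$. Hence $\|A\|_F^2\le C$ outside a set of $\lambda$-measure $e^{-(N-1)}$.

When both bounds on $A$ hold, $-\log\det(I-AA^{\mathsf T})=O(\log N)$. Thus $d\lambda/d\mu\le N^{O(1)}$ outside a set of $\lambda$-measure $O(N^{-3})$, and (C3) follows.

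**Step 4: normalization.** Taylor's formula and (C2) give
$$e^V\mathbb 1_{\mathcal G}=1+u+\tfrac12u^2+R+O_\prec(N^{-5/2}).$$
We have $\mathbb Eu=\mathbb ER=0$ and $\mathbb EU^2=N^{-2}$. By Step 1,
$$\langle U^2\rangle-u^2=\langle(U-u)^2\rangle\prec N^{-3}.$$
Since $e^{\Lambda_0}\,\mathbb E[e^V\mathbb 1_{\mathcal G}]=\lambda(\mathcal G)$, equation (C3) yields $e^{\Lambda_0}=1-\frac12N^{-2}+O(N^{-5/2+\epsilon})$. Using (C3) once more,
$$
\frac{d\lambda}{d\mu}(B)=\Big\langle1+U+\tfrac12\big(U^2-N^{-2}\big)\Big\rangle+R+O_{L^1}(N^{-5/2+\epsilon}).
$$
Multiplying by $f(B)$ and taking expectations proves (3). ∎
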